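# The Splitting Pal: The Limits of False Discovery Control in Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hess, Piatkowski and Morik choose the rank of a Boolean matrix factorization (BMF) by raising it until tiles appear that might be false discoveries. We show that, for minimizers of the approximation error, no sharpening of their bounds can guarantee that this search stops near the true rank. The reason is that spare tiles can gain more by splitting a true tile. Suppose that one sufficiently large tile with $a^*$ columns and $b^*$ rows is planted in a $\Theta(n)\times n$ matrix, and that entries are flipped with probability $p$. For $1\ll r\ll n$, the best factorization of rank $r$ makes
$$(1+o(1))\,\frac{r\,(a^*+b^*)}{\log_2((1-p)/p)}$$
fewer errors than the planted model. This is Shannon's limit for $r(a^*+b^*)$ bits. Almost every tile of every minimizer consists of about half of the planted rows and half of the planted columns. The density bound discards no tile up to rank $\Omega(\log n)$, and an oracle for false discoveries discards only $O(1)$ tiles up to rank $\Omega(n)$. We also find the sharp weights at which constant, $\ell_1$ and description length penalties prevent this overfitting.

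## 1 Introduction

A data miner who receives a list of patterns wants to know two things: whether each pattern is real, and whether the list has the right length. Hess, Piatkowski and Morik [1] use an answer to the first question to settle the second. They bound the probability that a tile of a BMF stems from noise. Their algorithm TrustPal increases the rank until too many tiles fail the resulting test, so it needs no complexity penalty.

Their paper leaves two concerns open. Their density bound rests on a union bound which may be wasteful. Moreover, a true tile may be split into pieces, none of which is a false discovery, and they suggest that regularizers still matter here. One might hope that sharper bounds are the main thing missing and that splitting is a marginal effect.

We prove that splitting fits noise as efficiently as any code of the same length can. The pieces of a tile can be arranged so that the gaps between them fall on erased entries. Every piece remains large, dense and true. Our main contributions are:

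- an explicit splitting of a planted tile which attains the union bound, for all shapes of pieces from just above $\log n$ up to half of each side (Theorems 3.1 and 3.2);
- the asymptotically exact optimal error on data with one large planted tile, and the structure of all minimizers (Theorem 4.1);
- lower bounds on the rank at which the search stops, which hold for the bounds of [1], for every sharpening of them, and for an oracle (Theorems 4.2 and 4.3, Corollary 5.1);
- the minimal penalty for rank selection, with its exact constant (Theorem 5.1, Corollary 5.2).

The results on minimizers concern exact solutions, as does the analysis in Sec. 4 of [1]. They make no claim about the local optima found by a numerical solver.

## 2 Background

We identify a binary $m\times n$ matrix with the set of its cells that hold a one. For a function $f$ on the cells, we write $f(M)=\sum_{e\in M}f_e$. The symbol $\triangle$ denotes the symmetric difference, and $x_+=\max\{x,0\}$. Throughout, $n\to\infty$ and $m=\Theta(n)$. An event holds *w.h.p.* if its probability tends to one.

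### 2.1 Boolean Matrix Factorization

A *tile* is a rectangle $Y\times X$ with row set $Y$ and column set $X$. Its *shape* is $(|X|,|Y|)$, and shapes are compared coordinatewise. A factorization of rank $r$ is a list of $r$ tiles, which may be empty. Their union $M$ is the Boolean product of the factor matrices, and we call it the *cover*. Given data $D$, the problem is

$$\text{minimize } L(M)=|D\triangle M|\ \text{ over all factorizations of rank } r. \tag{P}$$

The data arises from a fixed *model* $M^*$, a union of $r^*$ tiles. Cells are flipped independently, with probability $p_-$ inside $M^*$ and $p_+$ outside. Both probabilities are constants in $(0,\frac12)$. By the *rank-one model* we mean $M^*=Y^*\times X^*$, where $a^*=|X^*|$ and $b^*=|Y^*|$ are $\Theta(n)$. All constants may depend on $p_\pm$ and on the constants in these $\Theta$-terms.

Let $w_e=2D_e-1$. Let $\xi_e=1$ if the cell $e$ is flipped and $\xi_e=-1$ otherwise. The *gain* of a cover over the model is
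$$G(M)=L(M^*)-L(M)=w(M)-w(M^*)=\xi(M\triangle M^*).$$
We write $G_r$ for the gain of a solution of (P). In the rank-one model, $G_r\ge0$ for every $r\geq1$. Finally, put
$$\lambda=\ln\frac{1-p_-}{p_-},\qquad \kappa=\frac{\ln2}{\lambda},$$
$$H(a,b)=\ln\left[\binom na\binom mb\right],\qquad H^*(a,b)=\ln\left[\binom{a^*}a\binom{b^*}b\right].$$

### 2.2 Rank Search with FDR Control

Following [1], a tile is a *false discovery* if it is disjoint from $M^*$. Fix a level $q\in(0,1)$ and a noise estimate $\hat p\le\frac12$. We consider three tests.

- The *density test* keeps a tile of shape $(a,b)$ and density $\delta$ in $D$ if $\exp\big(H(a,b)-2ab(\delta-\hat p)_+^2\big)\le q$.
- The *coherence test* keeps a tile if two of its columns share $\mu m$ ones within its rows, where $\mu>\hat p^2$ and $\binom n2\exp\big(-\frac32m\frac{(\mu-\hat p^2)^2}{2\hat p^2+\mu}\big)\le q$. It is applied to the transpose as well.
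- The *oracle test* discards exactly the false discoveries.

The first two come from [1]. The third is the ideal that sharper bounds try to approach. The *rank search with gap $g$* solves (P) for increasing $r$ and stops once the test discards more than $g$ tiles.

## 3 Bounding the Gain from Noise

We begin with the upper bounds that counting provides.

**Lemma 3.1.** *(i) If $p_+\le p_-$, then $\mathbb P(G(M)\ge x)\le e^{-\lambda x}$ for every fixed cover $M$.*

*(ii) There is a constant $C_0$ such that w.h.p., for all $r\ge1$, every cover $M$ of rank $r$ with $G(M)\ge0$ satisfies $|M\triangle M^*|\le C_0rn$.*

*Proof.* The function $pe^\lambda+(1-p)e^{-\lambda}$ increases in $p$ and equals one at $p_-$. Hence $\mathbb Ee^{\lambda G(M)}\le1$, and Markov's inequality gives (i).

For (ii), let $\mu=1-2\max\{p_+,p_-\}$. By Hoeffding's inequality, $\mathbb P(G(M)\ge0)\le\exp(-\mu^2|M\triangle M^*|/2)$. This is at most $e^{-r(m+n)}$ if $|M\triangle M^*|>C_0rn$ and $C_0$ is large. Now sum over the at most $2^{r(m+n)}$ factorizations and over $r$. ∎

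By (i), each bit spent on describing a cover buys at most $\kappa$ errors. We show that a Boolean product can obtain this much from the bits of both factor matrices at once. The rest of this section assumes the rank-one model.

### 3.1 Stencils

**Definition 3.1 (Stencil).** A *stencil* of size $\ell$ and width $K$ consists of $K$ columns of $X^*$, of $\ell$ subsets of these columns called *patterns*, and of a selection rule. By this rule, which may be randomized, each row of $Y^*$ selects some patterns on the basis of its own $K$ entries. The *score* of the row is the sum of $\xi_e$ over those of its $K$ cells that no selected pattern covers. The *yield* is the expected score. The stencil has *rate* $u$ if every pattern is selected with probability $u$.

The scores of different rows are independent, identically distributed and at most $K$ in absolute value. Transposed stencils are defined by exchanging rows and columns.

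**Lemma 3.2.** *There is a constant $C_1$ such that for every $N\ge1$ there is an integer $k(N)\geq 1$ with the following property. The largest value of $\xi(I)$ among $N$ fixed disjoint sets $I\subseteq M^*$ of $k(N)$ cells has expectation*
$$y(N)\ge\frac{\ln N}{\lambda}-C_1\ln(2+\ln N).$$

*Proof.* Let $W=\xi(I)$ with $|I|=k$, and put $\mu=1-2p_-$. The binomial formula gives $\mathbb P(W=x)=e^{-\lambda x}\,\mathbb P(W=-x)$. A most likely value of $W$ lies within $2$ of $-\mu k$ and has probability at least $1/(k+1)$. Therefore
$$\mathbb P(W\ge\mu k-2)\ge e^{-\lambda(\mu k+2)}/(k+1).$$
For large $N$, let $k$ be the largest integer with $(k+1)^2e^{\lambda(\mu k+2)}\le N$. The maximum of $N$ copies of $W$ is then below $\mu k-2$ with probability at most $e^{-(k+1)}$, and it is never below $-k$. Thus $y(N)\ge\mu k-3$. The choice of $k$ gives $k=O(\ln N)$ and $\lambda\mu k\ge\ln N-2\ln(k+2)-3\lambda$. For the finitely many remaining $N$, take $k=1$ and enlarge $C_1$. ∎

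**Lemma 3.3.** *(i) For $1\le d\le\ell$ and $N=\binom\ell d$, there is a stencil of size $\ell$, rate $d/\ell$, width $Nk(N)$ and yield $y(N)$.*

*(ii) For $N,t\ge1$, there is a stencil of size $N^t$, rate $N^{-t}$, width $tNk(N)$ and yield $t\,y(N)$.*

*Proof.* (i) Take disjoint blocks $I_S$ of $k(N)$ columns, one for each $d$-subset $S$ of $\{1,\dots,\ell\}$. Pattern $s$ is the union of the blocks $I_S$ with $s\notin S$. A row that selects the patterns in a $d$-set $S$ leaves $I_{S'}$ uncovered if and only if $S\subseteq S'$, that is, $S=S'$. Each row chooses the $S$ whose block has the largest $\xi$-sum, breaking ties uniformly at random. By symmetry, $S$ is uniformly distributed.

(ii) Place $t$ copies of the stencil from (i), with $\ell=N$ and $d=1$, on disjoint columns. A row selects one pattern from each copy. Declare each of the $N^t$ possible unions to be a single pattern. ∎

The effect is visible at small sizes. Take $p_-=0.1$, $\ell=6$, $d=3$ and blocks of one column. The yield is $1-2\cdot0.9^{20}\approx0.76$ per row, whereas six tiles that each copy a column gain $0.6$.

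### 3.2 Splitting a Tile

A stencil stores information only in the row sets of its tiles. The next lemma lets the same tiles carry a second code in their column sets.

**Lemma 3.4 (Folding).** *Let $X^*=X^\circ\cup X'$ and $Y^*=Y^\circ\cup Y'$ be partitions. For $1\le s\le r$, let $A_s\subseteq Y'$, $P_s\subseteq X^\circ$, $Q_s\subseteq Y^\circ$ and $B_s\subseteq X'$. The cover of the $r+2$ tiles*
$$Y'\times X',\qquad Y^\circ\times X^\circ,\qquad (A_s\cup Q_s)\times(P_s\cup B_s)$$
*equals $\bigcup_sA_s\times P_s$ on $Y'\times X^\circ$, equals $\bigcup_sQ_s\times B_s$ on $Y^\circ\times X'$, and agrees with $M^*$ elsewhere.*

*Proof.* The cross terms $A_s\times B_s$ and $Q_s\times P_s$ lie inside the first two tiles. ∎

We apply this as follows. The set $X^\circ$ consists of the columns of some disjoint stencils, $P_s$ is a pattern, and $A_s$ consists of rows of $Y'$ that select it. Transposed stencils provide $Y^\circ$, $Q_s$ and $B_s$ in the same way. The gain is then the sum of all scores of the rows in $Y'$ and the columns in $X'$.

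**Theorem 3.1.** *There is a constant $C$ with the following property. For every $\ell\ge1$ there is $c>0$ such that w.h.p., for all $1\le r\le cn$,*
$$G_r\ge\kappa(a^*+b^*)\,r-Cn\lceil r/\ell\rceil\ln(\ell+1).$$

*Proof.* For $r\le2$ the claim follows from $G_r\ge0$. Otherwise, write $r-2$ as a sum of at most $\lceil r/\ell\rceil$ positive integers $\ell'\le\ell$. For each summand, use Lemma 3.3(i) with size $\ell'$ and $d=\lceil\ell'/2\rceil$, once on new columns and once, transposed, on new rows. Since $2^{\ell'}/(\ell'+1)\le N\le2^{\ell'}$, the yield is at least
$$\kappa\ell'-O(\ln(\ell'+1)).\tag{3.1}$$
The widths are bounded in terms of $\ell$. For small $c$ we therefore have $|X^\circ|\le a^*/(2\ell)$ and $|Y^\circ|\le b^*/(2\ell)$.

By Hoeffding's inequality, the average score of a stencil over $Y'$ is at least its yield minus one, except with probability $e^{-\Omega(n)}$. Only $O(n^2)$ stencils occur over all $r$, so w.h.p. this holds for all of them. Each stencil then contributes at least $b^*\big(\kappa\ell'-O(\ln(\ell+1))\big)$, with an implied constant independent of $\ell$. Each transposed stencil contributes the same with $a^*$ in place of $b^*$. Lemma 3.4 adds these contributions. ∎

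For $p_+\le p_-$, a penalty might try to defeat this construction by charging only for large pieces. The next theorem rules that out.

**Theorem 3.2.** *Let $a\le a^*/2$ and $b\le b^*/2$ satisfy $\min\{a,b\}/\ln n\to\infty$. For every $\varepsilon>0$ there is $c>0$ such that the following holds w.h.p. for $r=\lceil cn^2/H^*(a,b)\rceil$. Some factorization, consisting of $r$ tiles of shape at most $(a,b)$ and two further tiles, has gain at least*
$$(1-\varepsilon)\,r\,H^*(a,b)/\lambda .$$

*Proof.* Fix a small $\eta>0$, on which the implied constants may depend. Put $\beta=b/b^*$ and $h=\ln\binom{b^*}b$. With $\operatorname{ent}$ denoting the binary entropy in nats,
$$b\ln(1/\beta)\le h\le b^*\operatorname{ent}(\beta)\le b\ln(e/\beta).$$
We first find an integer $J\geq1$ and a stencil of size $\ell$, rate $u$, width $K$ and yield $y$ such that
$$\frac uJ\le(1-\eta)\beta,\quad J\ell=\Theta(1/\beta),\quad K=O(\ln(1/\beta)),\quad \frac{b^*y}{J\ell}\ge(1-\eta)^4\frac h\lambda.\tag{3.2}$$
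Fix $N\ge2$ with $y(N)\ge(1-\eta)(\ln N)/\lambda$. Choose $\beta_0>0$ so that $\ln\frac{\eta}{N\beta}\ge(1-\eta)\ln\frac e\beta$ whenever $\beta<\beta_0$.

If $\beta<\beta_0$, use Lemma 3.3(ii) with the largest $t$ such that $\ell=N^t\le\eta/\beta$, and put $J=\lceil u/((1-\eta)\beta)\rceil$. Then $y\ge(1-\eta)^2\ln(e/\beta)/\lambda$. Since $u\ell=1$,
$$\frac1\beta\le J\ell\le\frac1{(1-\eta)\beta}+\frac\eta\beta\le\frac1{(1-\eta)^2\beta}.$$
This gives (3.2).

If $\beta\ge\beta_0$, put $J=1$ and use Lemma 3.3(i) with $d=\lfloor(1-\eta)\beta\ell\rfloor$. As $\ell\to\infty$, the ratio $\ell^{-1}\ln\binom\ell d$ tends to $\operatorname{ent}((1-\eta)\beta)$ uniformly in $\beta$. By concavity, this limit is at least $(1-\eta)\operatorname{ent}(\beta)$. By Lemma 3.2, a large constant $\ell$ gives (3.2).

Now form a *batch*. Lay one copy of the stencil on new columns, divide $Y'$ into $J$ fixed groups of nearly equal size, and give each group its own $\ell$ tiles. Use $\lfloor r/(J\ell)\rfloor$ batches. Do the same on the transposed side with $a$ in place of $b$, and apply Lemma 3.4, leaving unused sets empty.

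Since $r=\Omega(n)$ and $J\ell=o(n)$, the batches occupy $(1-o(1))r$ tiles. By (3.2),
$$|X^\circ|\le rK/(J\ell)=O(rh/b^*)=O(cn+1).$$
For small $c$ we thus have $|X^\circ|\le\eta a^*$, and likewise $|Y^\circ|\le\eta b^*$.

Each $|A_s|$ is binomial with mean at most $u(b^*/J+1)\le(1-\eta)b+1$. By Chernoff's bound, it exceeds $(1-\eta/2)b$ with probability $e^{-\Omega(b)}$. Also $|Q_s|=O(\ln n)=o(b)$. As $r=O(n^2)$, w.h.p. all $r$ folded tiles have at most $b$ rows and, symmetrically, at most $a$ columns.

Finally, (3.2) gives $y=\Omega(1)$ and $K=O(\ln n)$. By Hoeffding's inequality, w.h.p. every batch has total score at least $(1-\eta)y|Y'|$. Together the batches gain at least $(1-o(1))(1-\eta)^6rh/\lambda$. Adding the transposed side and taking $\eta$ small proves the theorem. ∎

For $p_+\le p_-$, Lemma 3.1(i) and a union bound show that w.h.p. no factorization of this form gains more than $(1+o(1))rH(a,b)/\lambda$. We have $H^*\sim H$ if $a,b=o(n)$, and also if $a^*\sim n$ and $b^*\sim m$. In these cases, the union bound over the $\binom na\binom mb$ tiles gives the exact first-order gain.

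## 4 Theoretical Characterization of Minimizers

To see whether a minimizer prefers splitting, we must bound what it can gain outside the model. Let $V_k$ be a sum of $k$ independent signs, each positive with probability $p_+$, and put
$$\gamma=\sup_k\mathbb E(V_k)_+ .$$
As in Lemma 3.1(i), $\mathbb P(V_k\ge x)\le(p_+/(1-p_+))^x$ for all $k$. In particular, $\gamma$ is finite.

For $p=p_+\le\frac16$ we have $\gamma=p$. Indeed, the expectations for $k=1,2,3$ are $p$, $2p^2$ and $3p^2$. For $k\ge4$, put $z=\sqrt{(1-p)/p}\ge2$. Since $x_+\le z^{x-1}$ for integers $x$, we get $\mathbb E(V_k)_+\le z^{-1}(4p(1-p))^2=16p\,(p(1-p))^{3/2}<p$.

The next lemma says that the option to cover a fixed set of cells outside the model is worth at most $\gamma$. This holds even if all other tiles overlap the set and adapt to it.

**Lemma 4.1.** *For every $\eta>0$ there is $\theta>0$ with the following property. Let $\mathcal M$ be a fixed nonempty family of covers, and let $E_1,\dots,E_T$ be fixed sets of cells outside $M^*$. Put*
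$$F_i=\max\Big\{w\Big(M\cup\bigcup_{j\in S}E_j\Big):M\in\mathcal M,\ S\subseteq\{1,\dots,i\}\Big\}.$$
*Then $\mathbb P\big(F_T-F_0\ge(\gamma+\eta)T+x\big)\le e^{-\theta x}$ for all $x\ge0$.*

*Proof.* Let $\varphi=\sup_k\mathbb Ee^{\theta(V_k)_+}$. The uniform tail bound on $V_k$ gives $\varphi\le1+\gamma\theta+O(\theta^2)$, which is at most $e^{(\gamma+\eta)\theta}$ for small $\theta$. By Markov's inequality, it suffices to prove
$$\mathbb Ee^{\theta(F_i-F_0)}\le\varphi\,\mathbb Ee^{\theta(F_{i-1}-F_0)}.\tag{4.1}$$
Among the sets admitted in $F_{i-1}$, let $M'$ maximize $w(M'\setminus E_i)$, with ties broken by a fixed order. Put $R=E_i\setminus M'$. Both $M'$ and $R$ are determined by the weights outside $E_i$. The best set that uses $E_i$ has weight $w(M')+w(R)$, and $w(M')\le F_{i-1}$. Hence
$$e^{\theta(F_i-F_0)}\le e^{\theta(F_{i-1}-F_0)}+e^{\theta(w(M')-F_0)}\big(e^{\theta w(R)}-1\big)_+ .$$
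Condition on the weights outside $E_i$, and then on those in $E_i\cap M'$. This fixes $w(M')$ and leaves the distribution of the weights on $R$ unchanged. In the last product, the first factor is nonincreasing in these weights and the second is nondecreasing.

Harris' inequality [2] states that such functions of independent variables satisfy $\mathbb E[f_1f_2]\le\mathbb Ef_1\,\mathbb Ef_2$. The second factor has conditional mean at most $\varphi-1$. The first is at most $e^{\theta(F_{i-1}-F_0)}$. Taking expectations gives (4.1). ∎

### 4.1 Almost All Tiles Are Quarters

**Definition 4.1 ($\varepsilon$-quarter).** A tile $Y\times X$ is an *$\varepsilon$-quarter* if
$$\big||X\cap X^*|-a^*/2\big|\le\varepsilon a^*,\qquad |X\setminus X^*|\le\varepsilon a^*,$$
and the same holds for $Y$, $Y^*$ and $b^*$.

**Theorem 4.1.** *In the rank-one model, let $p_+\le p_-$ and suppose that for a constant $\sigma>0$,*
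$$\kappa a^*\ge\gamma(m-b^*)+\sigma n,\qquad \kappa b^*\ge\gamma(n-a^*)+\sigma n.\tag{4.2}$$
*For every $\varepsilon>0$ there is $C$ such that for every $\ell\ge1$ there is $c>0$ with the following property. W.h.p., for all $1\le r\le cn$,*
$$\big|G_r-\kappa(a^*+b^*)\,r\big|\le Cn\lceil r/\ell\rceil\ln(\ell+1),$$
*and in every solution of (P), all but $C\lceil r/\ell\rceil\ln(\ell+1)$ tiles are $\varepsilon$-quarters.*

In particular, $G_r=(1+o(1))\kappa(a^*+b^*)r$ whenever $r\to\infty$ and $r=o(n)$.

*Proof.* Put $\eta=1/\ell$ and take $\theta$ from Lemma 4.1. Let $\nu>0$ be a small constant with $\nu n\le\varepsilon\min\{a^*,b^*\}$, and let $c\le\nu^2/C_0$. By Lemma 3.1(ii), each tile $Y\times X$ of a solution has at most $\nu^2n^2$ cells outside $M^*$. So $|Y\setminus Y^*|>\nu n$ forces $|X|\le\nu n$, and $|X\setminus X^*|>\nu n$ forces $|Y|\le\nu n$. We can therefore assign one of four types to each tile.

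| Type | Sets of size at most $\nu n$ | Core of the tile | Number of cores, at most |
|---|---|---|---|
| 1 ($\varepsilon$-quarter) | $X\setminus X^*$ and $Y\setminus Y^*$ | $Y\times X$ | $2^{a^*+b^*}$ |
| 2 (not an $\varepsilon$-quarter) | $X\setminus X^*$ and $Y\setminus Y^*$ | $Y\times X$ | $2^{a^*+b^*}e^{-\zeta_0n}$ |
| 3 | $X$ | $(Y\cap Y^*)\times X$ | $2^{b^*}$ |
| 4 | $Y$ | $Y\times(X\cap X^*)$ | $2^{a^*}$ |

The last column counts the cores once the small sets are fixed. In type 2, one of $|X\cap X^*|/a^*$ and $|Y\cap Y^*|/b^*$ differs from $\frac12$ by more than $\varepsilon$. Hoeffding's inequality then gives the stated count, with $\zeta_0>0$ independent of $\ell$ and $\nu$.

The *skeleton* of a factorization is the list of the types and small sets of its tiles. There are at most $e^{\rho(\nu)rn}$ skeletons, where $\rho(\nu)\to0$ as $\nu\to0$.

Fix a skeleton with $r_i$ tiles of type $i$, and let $\mathcal M$ be the family of all possible unions of its cores. A tile of type 3 consists of its core and some of the sets $\{j\}\times X$ with $j\notin Y^*$. A tile of type 4 consists of its core and some of the sets $Y\times\{i\}$ with $i\notin X^*$. These
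$$T=r_3(m-b^*)+r_4(n-a^*)$$
sets are determined by the skeleton and lie outside $M^*$.

Apply Lemma 3.1(i) to every member of $\mathcal M$, and Lemma 4.1 to the $T$ sets. Except with probability $e^{-\lambda\eta rn}+e^{-\theta\eta rn}$, every factorization with this skeleton has gain at most
$$\frac{\ln|\mathcal M|}\lambda+(\gamma+\eta)T+2\eta rn .$$
Choose $\nu$ with $\rho(\nu)\le\frac12\eta\min\{\lambda,\theta\}$. Then w.h.p. this bound holds for all skeletons and all $r$. With $\zeta=\min\{\sigma,\zeta_0/\lambda\}$, the table and (4.2) show that every solution satisfies
$$G_r\le\kappa(a^*+b^*)\,r-\zeta n\,(r-r_1)+O(rn/\ell).$$
Neither $\zeta$ nor the implied constant depends on $\ell$. Comparing with Theorem 3.1 gives both claims. ∎

### 4.2 Few Tiles Are False

Theorem 4.1 allows a small fraction of exceptional tiles. An exchange argument shows that only a bounded number of tiles can be false. It does not require $p_+\le p_-$.

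**Theorem 4.2.** *In the rank-one model, suppose that for a constant $\sigma>0$,*
$$\kappa\max\{a^*,b^*\}\ge\gamma\max\{m,n\}+\sigma n.\tag{4.3}$$
*Then there are constants $v$ and $c>0$ such that w.h.p., for all $1\le r\le cn$, every solution of (P) contains fewer than $v$ false discoveries.*

*Proof.* By symmetry, assume $b^*\ge a^*$. We first show that for a large constant $v$ and small $c$, w.h.p.
$$G_r-G_{r-v}\ge v(\kappa b^*-\sigma n/3)\quad\text{for all }v<r\le cn.\tag{4.4}$$
Take the stencil of size $v$ from (3.1), and let $K$ be its width. Place $\lfloor a^*/K\rfloor$ disjoint copies of it in $X^*$. W.h.p., every copy has total score at least $b^*\big(\kappa v-O(\ln(v+1))\big)$ over the rows of $Y^*$.

Let $M$ be the cover of a solution of rank $r-v$. By Lemma 3.1(ii), the columns of some copy contain at most $C_0rn/\lfloor a^*/K\rfloor\le n$ cells of $M\triangle M^*$. These columns contribute at most $n$ to $G(M)$. Delete them from all tiles, and cover them with the $v$ tiles of the stencil instead. No other column changes. This proves (4.4) for large $v$.

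Now suppose that a solution of rank $r$ has $v$ false tiles. For small $c$, Lemma 3.1(ii) shows that its cover meets $M^*$, so $r>v$. If $c\le\nu^2/C_0$, the same lemma shows that each false tile has a side of size at most $\nu n$. There are at most $e^{\rho(\nu)vn}$ choices for these $v$ short sides, where again $\rho(\nu)\to0$.

Fix $r$ and such a choice. Apply Lemma 4.1 with $\mathcal M$ the family of all covers of rank $r-v$. For a short side $X$, offer all sets $\{j\}\times X$ that avoid $M^*$, and treat a short side $Y$ symmetrically. Then $T\le v\max\{m,n\}$. For small $\eta$,
$$F_T-F_0\le v(\gamma\max\{m,n\}+\sigma n/3),$$
except with probability $e^{-\theta\eta vn}$. For small $\nu$, this holds w.h.p. for all $r\le cn$ and all choices.

For the choice given by our solution, $F_T-F_0\ge G_r-G_{r-v}$. This contradicts (4.3) and (4.4). ∎

### 4.3 No Tile Is Thin at Low Rank

Up to logarithmic rank, we can exclude even a single suspicious tile. A thin tile stores little information on its short side, and folding puts that side to use.

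**Theorem 4.3.** *In the rank-one model, suppose that for a constant $\sigma>0$,*
$$p_-a^*\ge\gamma(m-b^*)+\sigma n,\qquad p_-b^*\ge\gamma(n-a^*)+\sigma n.\tag{4.5}$$
*Then w.h.p., for all $1\le r\le\frac15\log_2n$, every tile of every solution of (P) has more than $n^{3/5}$ rows and more than $n^{3/5}$ columns.*

*Proof.* For $r=1$ this follows from Lemma 3.1(ii). Let $r\ge2$. By symmetry, it suffices to exclude a tile with at most $n^{3/5}$ columns.

Fix a column set $X$ with $|X|\le n^{3/5}$. Let $\mathcal M$ consist of all unions of $r-1$ arbitrary tiles and one tile $Y\times X$ with $Y\subseteq Y^*$. In Lemma 4.1, offer the sets $\{j\}\times X$ with $j\notin Y^*$. There are $e^{o(n)}$ pairs $(r,X)$, so w.h.p. all of them satisfy
$$F_T-F_0\le\gamma(m-b^*)+\sigma n/2 .$$
Let $M_0\in\mathcal M$ attain $F_0$. If a solution has a tile with column set $X$, then
$$G_r\le G(M_0)+\gamma(m-b^*)+\sigma n/2.\tag{4.6}$$

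We now improve $M_0$ without raising the rank. Since $M^*\in\mathcal M$, we have $G(M_0)\ge0$ and hence $|M_0\triangle M^*|=O(n\ln n)$. Call a row of $Y^*$ *light* if it has at most $n^{3/4}$ cells in $M_0\triangle M^*$, and *heavy* otherwise. There are $O(n^{1/4}\ln n)$ heavy rows. Let $U\subseteq X^*$ consist of the columns that are uncovered in some light row. The matrix $M_0$ has at most $2^r$ distinct rows, so $|U|\le2^rn^{3/4}=o(n)$.

Pick a light row $j$ and put $B=\{i\in X^*\setminus U:D_{ji}=1\}$. Delete $j$ from the first $r-1$ tiles. Replace the last tile $Y\times X$ by
$$\big(\{\text{light rows of }Y\}\cup\{j\}\big)\times(X\cup B).$$
The heavy rows change in $O(n^{1/4+3/5}\ln n)=o(n)$ cells. The light rows other than $j$ do not change, because they were already covered on $B$. The rows outside $Y^*$ do not change either.

W.h.p., every row of $Y^*$ has at least $p_-a^*-o(n)$ zeros in $X^*$. The contribution of row $j$ to the gain therefore rises from at most $n^{3/4}$ to at least $p_-a^*-o(n)-|U|-|X|$. Hence $G_r\ge G(M_0)+p_-a^*-o(n)$, which contradicts (4.5) and (4.6). ∎

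**Example.** Let $m=n$, $a^*=b^*=\alpha n$ and $p_+=p_-=0.1$, which is the default noise level in [1]. Then $\gamma=0.1$ and $\kappa\approx0.315$. Conditions (4.2), (4.3) and (4.5) hold for $\alpha\ge\frac14$, $\alpha\ge\frac13$ and $\alpha>\frac12$, respectively.

For general $p_+=p_-=p\le\frac16$, the first two conditions hold as soon as $\alpha>p\log_2\frac{1-p}p$. Thus every planted square of linear size is split once the noise is *weak* enough.

## 5 Algorithmic Consequences

### 5.1 Sharper Bounds Do Not Stop the Search

**Corollary 5.1.** *In the rank-one model, each of the following holds w.h.p.*

1. *Under (4.5), the density test discards no tile of any solution of rank $r\le\frac15\log_2n$. The rank search passes all these ranks, even with gap zero.*
2. *Under the assumptions of Theorem 4.1, there is $c_1>0$ such that the search with the density test and any fixed gap $g$ passes all ranks $r\le e^{c_1g}-2$. Moreover, for every $\eta>0$ there are $r_0$ and $c>0$ such that the test keeps at least $(1-\eta)r$ tiles whenever $r_0\le r\le cn$. Both claims hold for the coherence test if $(1-p_-)^2\min\{a^*/n,b^*/m\}\ge2\hat p^2+\sigma$.*
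3. *Under (4.3), there are constants $v$ and $c>0$ such that the search with the oracle test and gap $g\ge v$ passes all ranks $r\le cn$.*

*Parts 1 and 2 remain true for every test that keeps at least the same tiles, and hence for every sharpening of the bounds.*

*Proof.* By Hoeffding's inequality and a union bound over $2^{m+n}$ tiles, w.h.p. the number of ones in every tile of shape $(a,b)$ is within $O(\sqrt{nab})$ of its mean.

In part 1, every tile has area above $n^{6/5}$ by Theorem 4.3. By Lemma 3.1(ii), only $O(n\ln n)$ of its cells lie outside $M^*$. Its density is therefore $1-p_--o(1)$, which exceeds $\hat p$ by a constant. Since $H=O(n)$, the tile is kept.

In part 2, an $\varepsilon$-quarter has area $\Theta(n^2)$ and density $\delta\ge1-p_--O(\varepsilon)$. For a small fixed $\varepsilon$, the density test keeps it. If its rows contain $o_j$ ones, then by convexity the average pair of its columns shares
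$$\frac{\sum_jo_j(o_j-1)}{|X|(|X|-1)}\ge(\delta^2-o(1))|Y|$$
ones. For small $\varepsilon$ this is at least $(\hat p^2+\sigma/4)m$. The same argument applies to the transpose, so the coherence test keeps the tile too. Now apply Theorem 4.1. For the first claim, take $\ell=\lfloor e^{g/C}\rfloor-1$; the claim is empty if $\ell<1$. For the second, take $r_0=\ell$ with $2C\ln(\ell+1)/\ell\le\eta$.

Part 3 is Theorem 4.2. ∎

### 5.2 The Minimal Penalty

We now ask how much regularization stops the splitting. Charge each nonempty tile of shape $(a,b)$ a penalty $\operatorname{pen}(a,b)>0$, which may depend on $m$ and $n$. Let $\operatorname{Pen}$ denote the total charge of a factorization. A *selected* factorization minimizes $L+\operatorname{Pen}$ over all lists of nonempty tiles.

**Theorem 5.1.** *Let $\varepsilon>0$.*

*(i) Let $p_+\le p_-$, let the model be arbitrary, and suppose that*
$$Z=\sum_{a=1}^n\sum_{b=1}^m\exp\Big(H(a,b)-\frac{\lambda\operatorname{pen}(a,b)}{1+\varepsilon}\Big)\to0 .$$
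*Then w.h.p. the total charge of every selected factorization is at most $1+1/\varepsilon$ times that of the model.*

*(ii) In the rank-one model, suppose that $\max\operatorname{pen}=o(n^2)$. Suppose also that, for some $(a,b)$ as in Theorem 3.2, all shapes at most $(a,b)$ are charged at most $(1-\varepsilon)H^*(a,b)/\lambda$. Then w.h.p. every selected factorization has rank $\Omega(n)$.*

*Proof.* (i) By Lemma 3.1(i), the probability that some nonempty list has $G\ge\operatorname{Pen}/(1+\varepsilon)$ is at most $\sum_{r\ge1}Z^r=o(1)$. Outside this event, comparing a nonempty selected list with the model gives
$$\operatorname{Pen}-\operatorname{Pen}(\text{model})\le G\le\operatorname{Pen}/(1+\varepsilon).$$
Rearranging proves the claim, which is trivial for the empty list.

(ii) Theorem 3.2, applied with $\varepsilon/2$, provides a factorization with
$$G-\operatorname{Pen}\ge\frac{\varepsilon\,rH^*(a,b)}{2\lambda}-o(n^2)=\Omega(n^2).$$
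A selected cover $M$ thus has $G(M)=\Omega(n^2)$. It is nonempty, since w.h.p. $G(\emptyset)<0$. If its rank is $\hat r$, then Lemma 3.1(ii) gives $C_0\hat rn\ge|M\triangle M^*|\ge G(M)$. ∎

**Corollary 5.2.** *Let $p_+\le p_-$ and $0<\varepsilon<1$. The following penalties have the critical weights $\tau_0$ shown.*

| Penalty | $\operatorname{pen}(a,b)$ | $\tau_0$ |
|---|---|---|
| constant | $\tau$ | $\kappa(m+n)$ |
| $\ell_1$ | $\tau\,(a+b)$ | $(\ln n)/\lambda$ |
| description length | $\tau\,(H(a,b)+2\ln(mn))$ | $1/\lambda$ |

*If $\tau\ge(1+\varepsilon)\tau_0$, then for every model the selected total charge is w.h.p. at most $1+2/\varepsilon$ times that of the model. If $\tau\le(1-\varepsilon)\tau_0$, then for some rank-one model the selected rank is w.h.p. $\Omega(n)$. For the last two penalties, this happens in every rank-one model.*

*Proof.* For the upper bounds, use Theorem 5.1(i) with $\varepsilon/2$. In the first case, $Z\le2^{m+n}e^{-\lambda\tau/(1+\varepsilon/2)}$. In the second, $Z=((1+x)^n-1)((1+x)^m-1)$ with $x=e^{-\lambda\tau/(1+\varepsilon/2)}=o(1/n)$. In the third, $Z\le1/(mn)$. All three tend to zero.

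For the lower bounds, use Theorem 5.1(ii) with $\varepsilon/4$. In the first case, take any model with $a^*+b^*\ge(1-\varepsilon/2)(m+n)$, and let $(a,b)=(\lfloor a^*/2\rfloor,\lfloor b^*/2\rfloor)$. Then $H^*(a,b)\sim(a^*+b^*)\ln2$. In the other cases, take $a=b=\lceil\ln^2n\rceil$. Then $H^*(a,b)\sim H(a,b)\sim(a+b)\ln n$, and both penalties are increasing on the shapes at most $(a,b)$. ∎

For the constant penalty, the selected rank thus jumps from $O(r^*)$ to $\Omega(n)$ in the worst case. An $\ell_1$ penalty of fixed weight, as in [3, 4], lies below its threshold. Its exact minimizers have rank $\Omega(n)$ on rank-one data. This contrasts with the underestimation that [1] reports for the $\ell_1$-regularized solver PanPal on matrices of moderate size.

## 6 Related Work

The closest work is that of Hess, Piatkowski and Morik [1], from which we take the noise model, the tests and the rank search. They observe that planted tiles might be split and pose the avoidance of splitting as a question. They do not quantify the effect. Our results do not concern the validity of their tests, since the tiles that defeat the search are true discoveries.

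Miettinen and Vreeken [5] select the rank of a BMF by minimum description length, and Karaev, Miettinen and Vreeken [6] design an algorithm for data with strong negative noise. Uniqueness, model selection and identifiability of Boolean models are studied in [7, 8]. The surveys [9, 10] cover algorithms and complexity. We are not aware of an earlier sharp lower bound on the penalty that BMF requires.

For Bernoulli matrices, Park and Szpankowski [11] and Sun and Nobel [12] analyze single large submatrices of ones. Pourmoradnasseri and Theis [13] bound the number of tiles in an error-free cover. These works do not determine the error of many overlapping tiles at a prescribed rank.

Several of our ingredients are classical. The constant $\lambda$ is the absolute slope of Shannon's rate-distortion function [14] at rate zero. Choosing the best of many disjoint blocks is the source coding analogue of pulse-position modulation; see Verdú [15] for this regime. Indexing the blocks by an antichain is the device of de Caen, Gregory and Pullman [16] for covering the complement of an identity matrix. Lemma 3.3(ii) is a product vector quantizer. Theorem 5.1(i) follows the Kraft inequality argument of Barron and Cover [17], and the notion of a minimal penalty is due to Birgé and Massart [18]. Our contribution is to attain the coding limit with both Boolean factors at once and to deduce from it the structure of the minimizers.

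## 7 Conclusions

A Boolean factorization can fit the negative noise inside a single true tile at the Shannon limit. If the tile is large enough, minimizers of the approximation error spend almost all of their rank in this way. The false discovery proportion is then small while the rank is far too large, and tighter bounds on false discoveries cannot change this. A penalty limits the splitting once it charges each tile, to first order, $\lambda^{-1}\ln\big[\binom na\binom mb\big]$, and this constant cannot be lowered.

Two questions remain. For the density test with a fixed gap, we prove that the search passes rank $\Omega(\log n)$, whereas for the oracle we reach $\Omega(n)$. We do not know whether the linear bound also holds for the density test. We also do not know the smallest planted tile for which Theorem 4.1 holds. Below condition (4.2), tiles that fit positive and negative noise together may be optimal.
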